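# The Limits of Patch-Level Privacy Amplification: Optimal Augmentations Are Crops

Claude

*Autonomous unpublished manuscript*

## Abstract

Random cropping amplifies the privacy of differentially private stochastic gradient descent (DP-SGD) when the protected unit is an image patch (Durmaz et al., 2026). Could another augmentation, such as resizing, mixing, noising or a learned encoder, amplify more while passing as much information to the model? We answer this question for all data loaders at once. For $H\times W$ images and $r\times s$ patches, a loader whose views retain $k$ pixels' worth of information has amplification factor at least

$$\frac{\big(\sqrt k+\sqrt{(r-1)(s-1)}\big)^2}{(H+r-1)(W+s-1)}.$$

Cropping on a grid attains this bound exactly when the sizes are compatible. For square crops and patches, the guarantee of uniform cropping can therefore be improved by a factor of at most four, and four is best possible. We also prove that any loader that nearly attains the bound must reveal most of a square window of raw pixels. The main tool is a reduction that associates a random pixel mask with an arbitrary randomized map. In the published Cityscapes configuration, changing only the crop positions lowers the factor from $0.329$ to $0.125$, and no equally informative loader can go below $0.124$.

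## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) bounds how much one unit of sensitive data can affect a released model. DP-SGD (Abadi et al., 2016) enforces it by clipping and noising gradients. Its guarantee improves as each unit enters a training step less often.

Durmaz et al. (2026) take this unit to be a patch of an image, such as a license plate. A random crop often misses the patch, so the minibatch sampling rate is multiplied by the worst-case inclusion probability $\gamma_{\mathrm{crop}}$. They prove that this one-step guarantee is tight for their cropping procedure.

Tightness for one procedure does not limit what other procedures can achieve. A training pipeline could resize images, blend several of them, inspect them before choosing a crop, or pass them through a stochastic encoder. Such a pipeline may read every pixel and still hide most changes, so it has no inclusion probability that one could bound.

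Our central observation is that every such pipeline nevertheless determines a random mask. The mask meets a region no more often than the pipeline reveals a change to that region. It is also essentially at least as large as the information the pipeline transmits. Questions about arbitrary augmentations thus become questions about sets of pixels. Specifically, we:

- prove this reduction, with an error that is negligible at 24-bit color depth (Theorem 1),
- derive a sharp lower bound on the amplification factor of every data loader, and show that uniform square cropping can be improved by a factor of up to four but no more (Theorem 2, Corollary 1),
- show that nearly optimal loaders must reveal a crop (Theorem 3),
- extend the lower bound to entire training runs, arbitrary regions and multiple patches (Theorem 4, Corollary 2).

## 2 Related Work

**Privacy Amplification by Augmentation.** Our starting point is Durmaz et al. (2026), who build on the subsampling analysis of Balle et al. (2018). Schuchardt et al. (2025) analyze random windows and Gaussian augmentation for time series, and Roburin et al. (2026) analyze missing features. Each of these works studies a given source of randomness. The closest optimality result we know is that of Dong and Özgür (2026), who optimize data-independent participation patterns of whole records. Our lower bound also covers procedures that depend on the data and transform it arbitrarily.

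**Certified Robustness.** Levine and Feizi (2020) compare pixel, block and band masks as defenses against adversarial patches. Their blocks wrap around the image border, so the cyclic crop used below and its inclusion probability are theirs. Our contribution is the converse. Yang et al. (2020) use Wulff crystals to optimize additive smoothing noise, a related use of isoperimetry within a restricted class of mechanisms.

**Spectral and Isoperimetric Methods.** Analyzing a randomized procedure through square roots of its output probabilities is standard in communication complexity (Bar-Yossef et al., 2004). Treating Fourier support as a record of the coordinates that were read resembles the compressed oracle of Zhandry (2019). Galicza and Pete (2020) use spectral samples on product spaces. The principle that small support forces high degree goes back to Kahn et al. (1988), and Wolff (2007) gives optimal hypercontractive constants. Our geometric lemmas are elementary relatives of discrete Brunn–Minkowski inequalities (Gardner and Gronchi, 2001) and of isoperimetric stability (Figalli et al., 2010). We prove the versions we need.

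## 3 Background and Preliminaries

**Patch-Level Privacy.** A dataset is a tuple of $n$ images of size $H\times W$ with pixel values in $[0,255]^3$. Let $V$ be the set of its $N=nHW$ pixel positions. We write $x\simeq x'$ if the datasets differ only inside one $r\times s$ rectangle of one image. Patches and crops always fit inside an image.

Let $D_\alpha(P\|Q)=\int(dP-\alpha\,dQ)_+$. A mechanism $M$ is $(\varepsilon,\delta)$-DP if $D_{e^\varepsilon}(M(x)\|M(x'))\le\delta$ for all $x\simeq x'$. We write $\mathrm{TV}=D_1$ and $d_H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $d_H^2\le\mathrm{TV}$. The standard normal distribution function is $\Phi$.

**Amplification by Masking.** We normalize the clipping norm to one. Given model inputs $Y_1,\dots,Y_m$, a step of DP-SGD releases

$$M(x)=\sum_{j=1}^m g(Y_j)+\mathcal N(0,\sigma^2I),$$

where the clipped gradient $g$ is an arbitrary measurable map into the unit ball. With $P=\mathcal N(2,\sigma^2)$ and $Q=\mathcal N(0,\sigma^2)$, the guarantee at effective sampling rate $\gamma\in[0,1]$ is

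$$D_\alpha(M(x)\|M(x'))\le D_\alpha\big((1-\gamma)Q+\gamma P\,\|\,Q\big)\qquad\text{for all }x\simeq x',\ \alpha\ge1.\tag{1}$$

**Proposition 1** (after Durmaz et al., 2026). *Sample $m$ images without replacement, and restrict each to an independent random set of pixels drawn from a fixed distribution. If this set meets every patch with probability at most $\lambda\le1$, then (1) holds with $\gamma=\lambda m/n$.*

They state this for uniform crops. Their argument applies to any mask, and we recall it in Appendix A.1. For a uniform $h\times w$ crop without padding, their Lemma 1 and Theorem 1 give

$$\gamma_{\mathrm{crop}}=\min\Big\{1,\frac{h+r-1}{H-h+1}\Big\}\cdot\min\Big\{1,\frac{w+s-1}{W-w+1}\Big\}.\tag{2}$$

**Efron–Stein Decomposition.** For functions of independent variables $(X_v)_{v\in V}$, let $E_U$ average out the coordinates in $U$, and set $\Pi_S=\prod_{v\in S}(I-E_v)\prod_{v\notin S}E_v$. The $\Pi_S$ are mutually orthogonal projections that sum to $I$, and $\sum_{S\cap U=\emptyset}\Pi_S=E_U$ (O'Donnell, 2014, Chapter 8). A function $f$ has *degree at most $d$* if $\Pi_Sf=0$ whenever $|S|>d$.

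## 4 Limits of Privacy Amplification via Augmentation

We first define the privacy and the information content of an arbitrary input pipeline. We then reduce such pipelines to random masks. Finally, we determine the best amplification factor and the structure of the pipelines that attain it.

### 4.1 Data Loaders

**Definition 1.** A *loader* is any randomized map from datasets to tuples $(Y_1,\dots,Y_m)$ of *views*, which lie in an arbitrary measurable space. It has *amplification factor* $\lambda$ if (1) holds with $\gamma=\lambda m/n$ for all $g$ and all $\sigma>0$. We write $K_x$ for the distribution, on dataset $x$, of a view chosen uniformly from the batch.

Smaller factors are better, and uniform cropping has factor $\gamma_{\mathrm{crop}}$. A view may depend on every image in the dataset, and the views in a batch may be dependent.

**Lemma 1.** *If a loader has amplification factor $\lambda$, then $\mathrm{TV}(K_x,K_{x'})\le\lambda/n$ for all $x\simeq x'$.*

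*Proof.* See Appendix A.2.

### 4.2 Retained Information

A loader that outputs blank images is perfectly private, so loaders must be compared at equal information. We measure how far a view narrows down the dataset.

**Definition 2.** A *$q$-palette* assigns a set of $q\ge2$ pixel values to each position in $V$. Let $X$ be uniform on the resulting $q^N$ datasets, and let $Y\sim K_X$. For real $k$, the loader *retains $k$ pixels with probability $p$* on this palette if there are sets $B_y$ of such datasets, measurable in $y$, with

$$|B_y|\le q^{N-k}\quad\text{and}\quad\Pr[X\in B_Y]\ge p.$$

It retains $k$ pixels *losslessly* if, along some sequence of palettes with $q\to\infty$, it retains $k-o(1)$ pixels with probability $1-o(1)$.

The definition does not require any individual pixel to be recoverable. For example, a linear map of rank $k$ applied to each color channel retains $k$ pixels with probability one, since its output and $N-k$ suitable pixels determine the rest. Choosing among $J$ such maps at random costs at most $\log_qJ$ pixels. This covers cropping, resizing, blurring and mixing. In particular, an $h\times w$ crop retains $hw-\log_qN$ pixels, and hence retains $hw$ pixels losslessly. Noisy and quantized loaders are covered by the finite-$q$ definition.

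### 4.3 The Mask of a Loader

Fix a palette. Let $\nu$ be the distribution of $Y$, and set

$$\Psi(x,y)=\sqrt{\tfrac{dK_x}{d\nu}(y)}.$$

This is a unit vector in $L^2(\mathrm{Unif}\otimes\nu)$. The projections $\Pi_S$ act on its first argument.

**Definition 3.** The *mask* of the loader is the random set $\mathcal S\subseteq V$ with $\Pr[\mathcal S=S]=\|\Pi_S\Psi\|^2$.

**Theorem 1.** *The mask has the following two properties.*

*(a) For every $U\subseteq V$, if $X^U$ is obtained from $X$ by resampling the pixels in $U$, then*

$$\Pr[\mathcal S\cap U\ne\emptyset]=\mathbb E\,d_H^2(K_X,K_{X^U}).$$

*(b) If the loader retains $k$ pixels with probability $p$, then for every integer $\ell\ge1$,*

$$\Pr[|\mathcal S|\ge\ell]\ge p-2\eta,\qquad\text{where }\eta=q^{-k/4}(\sqrt q+3)^{(\ell-1)/2}.$$

*Proof.* See Appendix A.3.

One mask serves all regions simultaneously, and $\eta$ does not depend on the size of the dataset. For $q=2^{24}$ and a view as informative as a $505\times505$ crop, taking $\ell$ only 30 below the crop's 255,025 pixels gives $\eta<10^{-11}$.

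### 4.4 Optimal Amplification

A set of $k$ pixels meets many patches, however it is arranged. Counting them leads to

$$\beta(k):=\frac{\big(\sqrt k+\sqrt{(r-1)(s-1)}\big)^2}{(H+r-1)(W+s-1)}.$$

**Theorem 2.** *If a loader has amplification factor $\lambda$ and retains $k$ pixels with probability $p$ on some $q$-palette, then, with $\ell$ and $\eta$ as in Theorem 1,*

$$\lambda\ge(p-2\eta)\,\beta(\ell).$$

*If it retains an integer number $k\ge1$ of pixels losslessly, then $\lambda\ge\beta(k)$.*

*Proof.* See Appendix A.4.

For small patches the leading term is $k/(HW)$, as subadditivity of entropy would suggest. The cross term is a perimeter cost. Every loader pays it, even one whose output has no spatial structure.

Two crop distributions match the bound.

- **Cyclic cropping** draws the origin uniformly from all $HW$ positions and wraps the window around the border.
- **Grid cropping** packs $h\times w$ tiles into the image, separated by $r-1$ rows and $s-1$ columns, and selects one uniformly.

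**Corollary 1.** *Suppose $h(s-1)=w(r-1)$, as holds for square crops and square patches. Let $\lambda^*$ be the infimum of the amplification factors of all loaders that retain $hw$ pixels losslessly. Then*

$$\frac{(h+r-1)(w+s-1)}{(H+r-1)(W+s-1)}\ \le\ \lambda^*\ \le\ \frac{(h+r-1)(w+s-1)}{HW}.$$

*Cyclic cropping achieves the upper bound. Grid cropping achieves the lower bound whenever $h+r-1$ divides $H+r-1$ and $w+s-1$ divides $W+s-1$. Moreover, $\gamma_{\mathrm{crop}}<4\lambda^*$, and the constant $4$ cannot be reduced.*

*Proof.* See Appendix A.5.

Uniform cropping loses because it shows central pixels more often than border pixels. Cyclic cropping removes this imbalance without knowing the patch size. A single square cyclic crop is therefore within a factor $(1+\frac{r-1}H)(1+\frac{r-1}W)$ of optimal for all square patch sizes at once.

### 4.5 Optimal Loaders Are Crops

The perimeter cost also determines what an optimal view must contain.

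**Theorem 3.** *Let $r=s=\rho+1$ with $1\le\rho\le h$, and let $0\le u\le1/6$. Suppose a loader retains $h^2$ pixels losslessly and has amplification factor*

$$\lambda\le\frac{(h+\rho)^2+u^3\rho h}{(H+\rho)(W+\rho)}.$$

*Then, along the palettes of Definition 2, each view determines a list of at most $q^{6uh^2+o(1)}$ pixel arrays of size $h\times h$ with the following property. With probability at least $1-u-o(1)$, the list of $Y$ contains the exact contents of an $h\times h$ window of an image in $X$.*

*Proof.* See Appendix A.6.

A window has $q^{h^2}$ possible contents, so the view supplies all but a $6u$ fraction of the information in one. At $u=0$ the hypothesis is $\lambda\le\beta(h^2)$, and the view determines a raw square crop up to $q^{o(1)}$ candidates.

The scale $\rho h$ of the tolerance is the right one. For even $h$, a cyclic $2h\times h/2$ crop has factor $((h+\rho)^2+\rho h/2)/(HW)$ in large images, yet it shows at most half of any square window.

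**Tightness for DP-SGD.** Theorem 2 concerns guarantees of the form (1). The same quantity also bounds the actual privacy of a training run, whichever accountant is used. Call a loader *regular* if $\operatorname{Var}\sum_jg(Y_j)\le m\int g^2\,dK_x$ for all datasets $x$ and all bounded real $g$. Loaders with i.i.d. views are regular. So is sampling without replacement followed by independent augmentation of each image.

**Theorem 4.** *Suppose a regular loader retains $k$ pixels with probability $p$, and that $\gamma=\frac mn(p-2\eta)\beta(\ell)>0$. There are neighboring datasets and a one-parameter model with the following property. For all $\sigma>0$, $T\ge1$ and $\varepsilon\ge0$, if the final iterate of $T$ steps of DP-SGD with independent batches and constant step size is $(\varepsilon,\delta)$-DP, then*

$$\delta\ \ge\ \Phi\Big(\frac\mu2-\frac\varepsilon\mu\Big)-e^\varepsilon\Phi\Big(-\frac\mu2-\frac\varepsilon\mu\Big)-\frac{e^\varepsilon\gamma}{4\sigma^2},\qquad\mu=\frac{2\gamma\sqrt T}\sigma.$$

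*Proof.* See Appendix A.7.

The first two terms form the profile of $\mu$-Gaussian DP, and the error term does not grow with $T$. For comparison, let $T\to\infty$ with $\gamma\sqrt T$ fixed. By the central limit theorem of Dong et al. (2022), the composition of (1) converges to Gaussian DP with parameter $\mu(1+O(1/\sigma))$. The bounds thus agree for long runs with large noise.

**Generalization to Arbitrary Regions and Multiple Patches.** Now let neighbors differ inside one member of an arbitrary family $\mathcal F$ of image regions. Consider loaders that sample without replacement and apply the same randomized augmentation independently to each image. We measure the retention of the augmentation on a single image.

**Corollary 2.** *For an integer $1\le k\le HW$, the least amplification factor among augmentations that retain $k$ pixels losslessly is exactly*

$$\min_\pi\ \max_{R\in\mathcal F}\ \Pr_{S\sim\pi}[S\cap R\ne\emptyset],$$

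*where $\pi$ ranges over distributions on sets of $k$ pixels. If $\mathcal F$ consists of the unions of at most $t$ patches of size $r\times s$, this value is at least $1-(1-\beta(k))^t$.*

*Proof.* See Appendix A.8.

Data-independent masking is therefore an optimal augmentation for every choice of protected regions.

## 5 Numerical Evaluation

Table 1 evaluates our formulas at the image, crop and patch sizes reported by Durmaz et al. (2026). The lower bounds use 24-bit color and involve no limit. We apply Theorem 2 with $q=2^{24}$, $p=1$ and $k=hw-2$, which all three crop distributions retain. We take $\ell=254{,}995$ in the first two rows and $\ell=9{,}995$ in the third, so that $\eta<10^{-5}$.

| Dataset | Image | Crop side | Patch side | Uniform | Cyclic | Grid | Every loader |
|---|---|---|---|---|---|---|---|
| Cityscapes | $1024\times2048$ | 505 | 10 | 0.3291 | 0.1260 | **0.1250** | $\ge0.1243$ |
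| A2D2 | $1208\times1920$ | 505 | 10 | 0.2650 | **0.1139** | 0.1667 | $\ge0.1125$ |
| DTD | $300\times300$ | 100 | 5 | 0.2677 | **0.1202** | 0.2500 | $\ge0.1169$ |

*Table 1: Amplification factors. Smaller is better.*

Changing the crop positions improves the factor by $2.6$, $2.3$ and $2.2$ times, respectively. The resulting factors exceed the lower bound by less than $0.6\%$, $1.3\%$ and $2.8\%$.

Multiple patches are much more restrictive. With twenty protected patches in a Cityscapes image, Corollary 2 shows that every augmentation that losslessly retains $505^2$ pixels has factor above $0.92$.

## 6 Limitations and Future Work

First, we compare loaders by retained information and make no claim about model accuracy. We did not train models. Cyclic crops contain seams and grid crops lack random translations, and either may affect learning.

Second, information is measured on datasets whose pixels vary independently. Palettes may differ between positions, so this includes fine detail on top of any fixed natural images. A loader that discards such detail has small $k$, and it may still serve a particular task well. Likewise, padding can lower $\gamma_{\mathrm{crop}}$, but padded crops contain blank pixels and must be compared at their smaller $k$.

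Finally, we keep the clipping and summation of DP-SGD fixed and allow arbitrary models. Restricted model classes and sampling that is correlated across steps are outside our results. It would be interesting to extend Theorem 1 to image distributions with local dependence.

## 7 Conclusion

We determined how far patch-level amplification can be improved by changing the input pipeline of DP-SGD at a fixed information level. Every loader determines a random mask, and the geometry of that mask bounds the loader's privacy. For square crops and patches, the available gain over uniform cropping is at most a factor of four. Choosing the crop positions differently obtains essentially all of it.

## A Proofs

Throughout, $c=\sqrt q+3$, and unmarked norms are $L^2$ norms.

### A.1 Proof of Proposition 1

Let $x$ and $x'$ differ in a patch of image $n$. Draw $m-1$ of the first $n-1$ images together with their masks, and condition on them. Fill the last slot with image $n$ with probability $m/n$, and otherwise with a uniformly chosen unused image other than $n$. This generates a uniform batch.

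Let $\gamma'\le\lambda m/n$ be the probability that the last view meets the patch. The case $\gamma'=0$ is trivial. Otherwise, the two output distributions are $(1-\gamma')A+\gamma'B$ and $(1-\gamma')A+\gamma'B'$, where $A,B,B'$ are Gaussian mixtures with means in one common unit ball.

Put $\alpha'=1+(\alpha-1)/\gamma'$. The first distribution minus $\alpha$ times the second equals $\gamma'(B-\alpha'C)$ for a mixture $C$ of $A$ and $B'$. By joint convexity, the divergence is at most

$$\gamma'D_{\alpha'}(P\|Q)=D_\alpha\big((1-\gamma')Q+\gamma'P\,\|\,Q\big).$$

The left side is nondecreasing in $\gamma'$. A second use of joint convexity removes the conditioning. ∎

### A.2 Proof of Lemma 1

For a measurable set $O$ of views, take $g=2\cdot\mathbf 1_O-1$ and $Z=\sum_jg(Y_j)$. Then

$$\mathbb E_xZ-\mathbb E_{x'}Z=2m\big(K_x(O)-K_{x'}(O)\big).$$

Since $|Z|\le m$,

$$\Pr[M(x)>0]=\mathbb E_x\Phi(Z/\sigma)=\frac12+\frac{\mathbb E_xZ}{\sigma\sqrt{2\pi}}+O(m^3/\sigma^3),$$

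and likewise for $x'$. By (1) at $\alpha=1$, these two probabilities differ by at most $\gamma\,\mathrm{TV}(P,Q)\le2\gamma/(\sigma\sqrt{2\pi})$. Multiplying by $\sigma$ and letting $\sigma\to\infty$ gives $K_x(O)-K_{x'}(O)\le\gamma/m=\lambda/n$. ∎

### A.3 Proof of Theorem 1

We first show that a function of low degree cannot concentrate on a small set.

**Lemma 2.** *On a finite product of uniform $q$-point spaces, let $f$ have degree at most $d$ and let $B$ have probability at most $\theta$. Then $\|\mathbf 1_Bf\|^2\le\theta^{1/2}c^d\|f\|^2$.*

*Proof.* On one coordinate, write a function as $a+\phi$, where $a$ is constant and $\mathbb E\phi=0$. Put $b=\|\phi\|$. Using $\|\phi\|_\infty\le\sqrt q\,b$ and $2|a|b^3\le a^2b^2+b^4$,

$$\begin{aligned}\mathbb E(a+\phi)^4&\le a^4+6a^2b^2+4\sqrt q\,|a|b^3+qb^4\\&\le a^4+(6+2\sqrt q)a^2b^2+(q+2\sqrt q)b^4\ \le\ (a^2+cb^2)^2.\end{aligned}$$

Thus $T_v=E_v+c^{-1/2}(I-E_v)$ is a contraction from $L^2$ to $L^4$.

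Tensor products preserve this property. Indeed, for two such contractions acting on separate variables, Minkowski's integral inequality gives

$$\|T_1T_2F\|_4\le\big\|\|T_2F\|_{L^2(x_1)}\big\|_{L^4(x_2)}\le\big\|\|T_2F\|_{L^4(x_2)}\big\|_{L^2(x_1)}\le\|F\|.$$

The operator $\prod_vT_v$ maps $F=\sum_Sc^{|S|/2}\Pi_Sf$ to $f$. Hence $\|f\|_4^2\le\|F\|^2\le c^d\|f\|^2$. Finally, $\mathbb E[\mathbf 1_Bf^2]\le\theta^{1/2}\|f\|_4^2$ by Cauchy–Schwarz. ∎

*Part (a).* Given the pixels outside $U$, the datasets $X$ and $X^U$ are independent and identically distributed. Therefore

$$\Pr[\mathcal S\cap U\ne\emptyset]=\|\Psi-E_U\Psi\|^2=\tfrac12\,\mathbb E\int\big(\Psi(X,y)-\Psi(X^U,y)\big)^2d\nu(y)=\mathbb E\,d_H^2(K_X,K_{X^U}).$$

*Part (b).* Let $B=\{(x,y):x\in B_y\}$. The pair $(X,Y)$ has density $\Psi^2$, so $\|\mathbf 1_B\Psi\|^2\ge p$.

Let $\Psi_<=\sum_{|S|<\ell}\Pi_S\Psi$. Apply Lemma 2 for each $y$, with $\theta=q^{-k}$ and $d=\ell-1$, and integrate over $y$. This gives $\|\mathbf 1_B\Psi_<\|\le\eta$. By the triangle inequality,

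$$\sqrt p\le\eta+\|\Psi-\Psi_<\|=\eta+\Pr[|\mathcal S|\ge\ell]^{1/2}.$$

Hence $\Pr[|\mathcal S|\ge\ell]\ge(\sqrt p-\eta)_+^2\ge p-2\eta$. ∎

### A.4 Proof of Theorem 2

Let $R_0=\{0,\dots,r-1\}\times\{0,\dots,s-1\}$. Since $-R_0$ is a translate of $R_0$, exactly $|S+R_0|$ translates of $R_0$ meet a finite set $S\subset\mathbb Z^2$.

For a nonempty finite set $J\subset\mathbb Z$, a *gap* is a maximal run of missing integers between two of its elements. Let $G(J)$ be the sum over all gaps of $\min\{\text{length},r-1\}$. Then

$$|J+\{0,\dots,r-1\}|=|J|+r-1+G(J).$$

**Lemma 3.** *Let $S\subset\mathbb Z^2$ be finite and nonempty, with $a_i$ points in row $i$. Put $a=\max_ia_i$, $J_t=\{i:a_i\ge t\}$ and $b=|J_1|$. Then*

$$|S+R_0|\ \ge\ |S|+(r-1)a+(s-1)b+(r-1)(s-1)+\sum_{t=1}^aG(J_t).\tag{3}$$

*In particular, $|S+R_0|\ge\big(\sqrt{|S|}+\sqrt{(r-1)(s-1)}\big)^2$.*

*Proof.* For every $i'\in J_1$ with $i-r<i'\le i$, row $i$ of $S+R_0$ has at least $a_{i'}+s-1$ points. Take the best $i'$ for each $i$, and sum over $i$ by level sets:

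$$|S+R_0|\ge(s-1)\,\big|J_1+\{0,\dots,r-1\}\big|+\sum_{t=1}^a\big|J_t+\{0,\dots,r-1\}\big|.$$

Since $\sum_t|J_t|=|S|$, this gives (3). The last claim follows from $ab\ge|S|$ and the AM–GM inequality. ∎

Place the $n$ images far apart in $\mathbb Z^2$, so that no patch-sized or crop-sized rectangle meets two of them. Let $\mathcal R$ be the family of translates of $R_0$ that meet $V$. It has $n(H+r-1)(W+s-1)$ members.

For each $R\in\mathcal R$, the set $R\cap V$ lies in a valid patch, so $X$ and $X^{R\cap V}$ are equal or neighboring. Let $\kappa$ be the maximum of $d_H^2(K_x,K_{x'})$ over neighbors on the palette. By Theorem 1 and Lemma 3,

$$(p-2\eta)\big(\sqrt\ell+\sqrt{(r-1)(s-1)}\big)^2\ \le\ \mathbb E|\mathcal S+R_0|=\sum_{R\in\mathcal R}\Pr[\mathcal S\cap R\ne\emptyset]\ \le\ |\mathcal R|\,\kappa.\tag{4}$$

Thus $n\kappa\ge(p-2\eta)\beta(\ell)$. Lemma 1 and $d_H^2\le\mathrm{TV}$ give $n\kappa\le\lambda$, which proves the first claim.

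In the lossless case, take $\ell=k$. Along the given palettes, $p\to1$ and $\eta=q^{-1/4+o(1)}\to0$. ∎

### A.5 Proof of Corollary 1

The condition $h(s-1)=w(r-1)$ makes the numerator of $\beta(hw)$ equal to $(h+r-1)(w+s-1)$. Theorem 2 then gives the lower bound.

At most $(h+r-1)(w+s-1)$ of the $HW$ cyclic origins give a window that meets a given patch. Proposition 1 gives the upper bound.

The grid contains $\big\lfloor\frac{H+r-1}{h+r-1}\big\rfloor\big\lfloor\frac{W+s-1}{w+s-1}\big\rfloor$ tiles, and no patch meets two of them. By Proposition 1, the reciprocal of this number is an amplification factor. It equals $\beta(hw)$ under the divisibility conditions.

By (2),

$$\frac{\gamma_{\mathrm{crop}}}{\beta(hw)}=\frac{H+r-1}{\max\{h+r-1,\,H-h+1\}}\cdot\frac{W+s-1}{\max\{w+s-1,\,W-w+1\}}.$$

The two entries of each maximum sum to one more than the corresponding numerator. Each fraction is therefore below $2$.

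Finally, take $h=w$, $r=s$ and $H=W=2h+r-1$. Then $\lambda^*=1/4$, while $\gamma_{\mathrm{crop}}=\big(\frac{h+r-1}{h+r}\big)^2\to1$ as $h\to\infty$. ∎

### A.6 Proof of Theorem 3

We first show that nearly extremal sets in Lemma 3 are nearly squares.

**Lemma 4.** *With $\rho,h,u$ as in Theorem 3, suppose $|S|\ge h^2$ and $|S+R_0|\le(h+\rho)^2+u^2\rho h$. Then some $h\times h$ square contains all but at most $6uh^2$ points of $S$.*

*Proof.* Use the notation of Lemma 3. Since $ab\ge|S|\ge h^2$, we have $a+b\ge2h$. Inequality (3) then gives

$$a+b\le(2+u^2)h,\qquad\sum_{t=1}^aG(J_t)\le u^2\rho h.$$

It follows that

$$ab-|S|\le(u^2+u^4/4)h^2\le uh^2/3,\qquad(a-b)^2\le(4u^2+u^4)h^2.$$

Hence $\max\{a,b\}\le(1+u+u^2)h\le1.2h$, and $a\ge h^2/b\ge h/1.2$.

By averaging, some $t\le\lceil a/2\rceil$ satisfies $G(J_t)\le2u^2\rho h/a\le0.4u\rho<\rho$. Every gap of $J_t$ is then shorter than $\rho$, so $G(J_t)$ is the total length of the gaps. Thus $J_t$ lies in an interval of at most $b+0.4u\rho\le h+2uh$ rows.

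Keep the $h$ consecutive rows starting at $\min J_t$. The discarded rows of $J_t$ hold at most $2uh\cdot1.2h$ points. Every nonempty row outside $J_t$ has $a_i<a/2$, and so $a_i\le a-a_i$. These rows together hold at most $ab-|S|\le uh^2/3$ points. In total, at most $3uh^2$ points lie outside the kept rows.

The same argument applies to columns. Intersecting the two bands gives the square. ∎

**The mask is usually close to a window.** Call $S\subseteq V$ *good* if it satisfies the hypotheses of Lemma 4. By (4) and Lemma 1,

$$\mathbb E|\mathcal S+R_0|\le(h+\rho)^2+u^3\rho h.$$

By Theorem 1(b), $|\mathcal S|\ge h^2$ with probability $1-o(1)$. On that event, the excess $|\mathcal S+R_0|-(h+\rho)^2$ is a nonnegative integer. Its expectation restricted to that event is at most $u^3\rho h+o(1)$. Markov's inequality, together with integrality when $u=0$, gives

$$\Pr[\mathcal S\text{ is not good}]\le u+o(1).$$

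Put $d=6uh^2$. The square in Lemma 4 meets at most one image, and its intersection with $V$ lies in an $h\times h$ window of an image. We may therefore assign to each good $S$ a window $U(S)$ with $|S\setminus U(S)|\le d$. Decompose

$$\Psi=\Psi_{\mathrm{bad}}+\sum_U\Psi_U,\qquad\Psi_U=\sum_{S\text{ good},\ U(S)=U}\Pi_S\Psi.$$

There are at most $N$ windows. Each $\Psi_U$ has norm at most one, and $\|\Psi_{\mathrm{bad}}\|^2\le u+o(1)$.

**Construction of the list.** Let the sets $B_y$ witness retention of $k=h^2-o(1)$ pixels, and set $\theta=c^{-2d}/\log q$. Call an array $z$ *heavy* for $(U,y)$ if at least a $\theta$ fraction of the palette datasets with $x_U=z$ lie in $B_y$. The list of $y$ consists of all arrays that are heavy for some window.

Each window has at most $q^{h^2-k}/\theta$ heavy arrays. The list therefore has size at most $Nq^{h^2-k}/\theta=q^{d+o(1)}$.

**Correctness of the list.** Let $D$ be the set of pairs $(x,y)$ such that $x\in B_y$ but $x_U$ is heavy for no window $U$.

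Fix $U$, $y$ and the value of $x_U$. In the remaining coordinates, the section of $D$ has probability below $\theta$, and the section of $\Psi_U$ has degree at most $d$. Applying Lemma 2 and integrating over $x_U$ and $y$ gives

$$\|\mathbf 1_D\Psi_U\|\le\theta^{1/4}c^{d/2}=(\log q)^{-1/4}.$$

Since $N$ is fixed as $q\to\infty$,

$$\Pr[(X,Y)\in D]=\|\mathbf 1_D\Psi\|^2\le\big(\|\Psi_{\mathrm{bad}}\|+N(\log q)^{-1/4}\big)^2\le u+o(1).$$

The list contains a window of $X$ unless $(X,Y)\in D$ or $X\notin B_Y$. The latter event has probability $o(1)$. ∎

### A.7 Proof of Theorem 4

By (4), which does not use Lemma 1, there are neighbors $x,x'$ with $d_H^2(K_x,K_{x'})\ge\gamma/m$. Let $f,f'$ be the densities of $K_x,K_{x'}$ with respect to $\nu$. With the convention $0/0=0$, put

$$\Delta=\int\frac{(f-f')^2}{f+f'}\,d\nu\ \ge\ 2d_H^2(K_x,K_{x'})\ \ge\ \frac{2\gamma}m.$$

Define

$$\tau=\frac{2\gamma}{m\Delta}\le1,\qquad g=\tau\,\frac{f-f'}{f+f'}.$$

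Then $|g|\le1$. For $Z=\sum_jg(Y_j)$, the definition of $K_x$ and regularity give

$$\mathbb E_xZ-\mathbb E_{x'}Z=m\tau\Delta=2\gamma,\qquad\operatorname{Var}_xZ+\operatorname{Var}_{x'}Z\le m\tau^2\Delta\le2\gamma.$$

Take the model with scalar parameter $\vartheta$, loss $\vartheta\,g(y)$ and initial value $0$. Its final iterate determines the sum of the $T$ noisy gradients. Subtract $T\,\mathbb E_{x'}Z$ from this sum and divide by $\sigma\sqrt T$. The result has the form $\mu+\xi+\zeta$ under $x$ and $\xi'+\zeta$ under $x'$. Here $\xi$ and $\xi'$ are centered, $\zeta$ is an independent standard normal variable, and

$$\operatorname{Var}\xi+\operatorname{Var}\xi'\le2\gamma/\sigma^2.$$

Let $O$ be the event that this statistic exceeds $\varepsilon/\mu+\mu/2$. Since $|\Phi''|\le1/4$, Taylor's theorem gives

$$\Pr\nolimits_x[O]\ge\Phi\Big(\frac\mu2-\frac\varepsilon\mu\Big)-\frac{\operatorname{Var}\xi}8,\qquad\Pr\nolimits_{x'}[O]\le\Phi\Big(-\frac\mu2-\frac\varepsilon\mu\Big)+\frac{\operatorname{Var}\xi'}8.$$

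Substituting into $\delta\ge\Pr_x[O]-e^\varepsilon\Pr_{x'}[O]$ proves the theorem.

For the two examples of regular loaders, it suffices that $\operatorname{Cov}(g(Y_i),g(Y_j))\le0$ for $i\ne j$. This is clear for i.i.d. views. Under sampling without replacement, the covariance is $-1/(n-1)$ times the variance of the per-image means of $g$. ∎

### A.8 Proof of Corollary 2

The proofs of Proposition 1 and Lemma 1 do not use the shape of the protected region. Any distribution $\pi$ on masks of $k$ pixels retains $k$ pixels losslessly. By Proposition 1, the stated value is therefore achieved.

Conversely, let an augmentation have output distribution $A_z$ on image $z$ and amplification factor $\lambda$. Then $K_x=\frac1n\sum_iA_{x_i}$. Lemma 1 gives $\mathrm{TV}(A_z,A_{z'})\le\lambda$ whenever $z$ and $z'$ differ only inside a member of $\mathcal F$.

Apply Theorem 1 to $A$ on a single image. Its mask meets every $R\in\mathcal F$ with probability at most $\lambda$, and it has size at least $k$ with probability $1-o(1)$. There are finitely many sets of pixels, so the mask distributions converge along a subsequence of palettes. The limit is supported on sets of size at least $k$. Shrinking each set to size exactly $k$ gives a distribution $\pi$ whose value is at most $\lambda$.

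For the last claim, draw $t$ independent uniform translates of $R_0$ among those that meet the image. Within the image, their union lies in a member of $\mathcal F$. By Lemma 3, each translate meets any fixed set of $k$ pixels with probability at least $\beta(k)$. The union thus meets $S\sim\pi$ with probability at least $1-(1-\beta(k))^t$, and some fixed union does at least as well. ∎
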